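# Solving convex optimization with side constraints and controlled delay moments in a fixed-rate multi-class M/G/1 queue

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a convex function of the mean delays, subject to feasible per-class delay constraints, in a nonpreemptive multi-class $M/G/1$ queue with a fixed service rate and finite fourth moments of service times. The adaptive $c\mu$ rule of Li and Neely solves the separable case approximately by choosing one strict priority order per busy period. Those authors asked for job-level adaptive policies with small variance. We give such a policy. It needs no prior statistics, and its mean delays converge almost surely to an exact optimum $w^*$. If service times have $p+1$ finite moments, the $p$th delay moment of every class $n$ is at most $\frac{(2p)!}{(p+1)!}(w_n^*)^p$ plus explicit lower-order terms, with constants that do not deteriorate as the load approaches one. The leading constant is best possible among work-conserving, size-blind policies that serve each class in order of arrival. In heavy traffic with class loads bounded below, the policy also asymptotically minimizes the load-weighted sum of the $L^p$ norms of the delays among those policies. On a two-class example it keeps the delay variance of the constrained class bounded, whereas that variance diverges under every optimal policy that fixes a priority order per busy period.

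**Keywords** Dynamic scheduling · Accumulating priority · Stochastic optimization · Achievable region method · Delay variance · Multi-class queueing systems

## 1 Introduction

A server shared by several classes of jobs must decide how to distribute waiting among them. For mean delays in an $M/G/1$ queue, the possibilities form a polytope whose vertices correspond to strict priority orders [4]. Any point of the polytope can be reached by changing the order from one busy period to the next. Such mixing controls only the means. A class can have a small mean delay even though some of its jobs spend a very long busy period at the lowest priority.

Li and Neely [12, Theorem 2] minimize a separable, nondecreasing convex function of the mean delays under delay constraints. Their DelayFair policy selects a priority order in each busy period, uses the arrival rates and mean job sizes, and has an optimality gap $O(1/V)$ for a control parameter $V$. Their concluding section points out the large variance of such policies under heavy load and proposes finding job-level adaptive policies with small variance.

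We work in their fixed-rate model, with their assumption of finite fourth moments, and treat three problems:

1. Attaining a given mean delay vector, with known statistics, while controlling the higher moments of every class.
2. Solving the constrained convex problem exactly, with unknown statistics and the same control.
3. Determining how far any policy could improve these guarantees.

The main contribution is Theorem 2, which strengthens [12, Theorem 2]. Our policy compares the scaled ages of the waiting jobs at each service completion and learns the scales between busy periods. It converges to an exact optimum $w^*$ for any convex objective. If service times have $p+1$ finite moments, the long-run $p$th delay moment of every class $n$ is at most

$$\frac{(2p)!}{(p+1)!}\;w_n^*\Big(w_n^*+\gamma_p\sqrt{w_n^*/R}\Big)^{p-1}.$$

Here $R$ is the mean residual service time, and $\gamma_p$ depends only on the service distributions. Neither the number of classes nor the distance to saturation appears. For light-tailed service times we obtain an exponential tail bound on the same scale.

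Three converses accompany this result. Theorem 3 shows that no admissible policy improves the leading constant. Theorem 4 proves heavy-traffic optimality of the load-weighted delay norms when class loads are bounded below. Theorem 5 shows that choosing one priority order per busy period cannot give a bound of the above form with any constant.

In the literature, Bhattacharya et al. [2, 3] obtain optimal adaptive policies for separable and lexicographic objectives by stochastic approximation. For renewal systems with bounded frames, Neely obtains the optimal adaptation time $\Theta(1/\epsilon^2)$ with constraints [14] and with concave utilities [15]. These results concern averages, and we do not claim adaptive optimality of the means alone as new. Scheduling by scaled age is due to Kleinrock [8], who computed the mean delays. Federgruen and Groenevelt [4] showed that this family, suitably extended, attains the whole polytope, and gave a synthesis algorithm. Leung et al. [11] tune it adaptively to achieve prescribed delay ratios. Stanford et al. [17] determined its delay distributions through recursive transforms, and Kella and Ravner [7] analyzed the lowest class by a stopping-time argument. Our Lemma 2 uses ideas from both papers. Oz et al. [16] study the family under heavy load. Van Mieghem [13] proved finite-horizon heavy-traffic optimality of age-based indices for convex delay costs, and Theorem 4 is a steady-state result in that spirit. Our constants involve Catalan numbers, which are familiar from other queueing calculations [1]. To our knowledge, the per-class moment and tail bounds that hold uniformly over loads and over the polytope, their sharpness, and their adaptive attainment are new.

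Section 2 gives the model and Section 3 collects preliminary results. Sections 4–6 treat the three problems. The longer proofs are in Section 7.

## 2 Queueing model

There are $N\ge2$ classes. Class $n$ arrives as a Poisson process of rate $\lambda_n>0$ and has i.i.d. positive service times distributed as $X_n$, with $\mathbb E[X_n^4]<\infty$. All these inputs are independent. Put

$$\rho_n=\lambda_n\mathbb E[X_n],\qquad \rho=\sum_n\rho_n<1,\qquad R_n=\tfrac12\lambda_n\mathbb E[X_n^2],\qquad R=\sum_nR_n .$$

*Delay* means time spent waiting before service. As in [12], a policy is *admissible* if it is work conserving, nonpreemptive and non-anticipative, serves each class in order of arrival, and does not know a job's size before serving it.

The system starts empty. Frame $k\ge0$ is the interval $[t_k,t_{k+1})$ formed by an idle period and the next busy period, whose length is $B_k$. The inputs in different frames are i.i.d., and the frame boundaries do not depend on the policy. Let $T=t_1$, let $A_{n,k}$ be the set of class $n$ jobs in frame $k$, and let $W^{(i)}$ be the delay of job $i$. Define

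$$\widehat m_{n,p}(K)=\frac{\sum_{k<K}\sum_{i\in A_{n,k}}(W^{(i)})^p}{\sum_{k<K}|A_{n,k}|},\qquad m_{n,p}(K)=\frac{\mathbb E\sum_{k<K}\sum_{i\in A_{n,k}}(W^{(i)})^p}{\mathbb E\sum_{k<K}|A_{n,k}|}.$$

For $p=1$ we write these vectors as $\widehat W(K)$ and $\overline W(K)$. The latter is the performance measure of [12].

For an integer $p\ge2$, let $\gamma_p$ be the least number such that

$$\mathbb E[X_n^{r+1}]\le\tfrac12(r+1)!\,\gamma_p^{\,r-1}\,\mathbb E[X_n^2]\qquad(2\le r\le p,\ 1\le n\le N).\tag{1}$$

It is finite exactly when all service times have $p+1$ finite moments. The constant $\gamma_\infty=\sup_p\gamma_p$ is finite when their moment generating functions are finite near zero. For exponential service times it equals the largest mean.

Let $C_p=\frac1{p+1}\binom{2p}{p}$ be the $p$th Catalan number, and set

$$\delta=1-\rho+\min_n\rho_n,\qquad \tau_p(w)=w+\gamma_p\sqrt{w/R},\qquad b_p=\frac{4R}{\delta^2}+\frac{4\gamma_p}{\delta}.$$

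Define $\tau_\infty$ in the same way from $\gamma_\infty$. Our moment bound is

$$\Psi_p(w)=p!\,w\,\min\big\{C_p\,\tau_p(w)^{p-1},\ (w+b_p)^{p-1}\big\}.\tag{2}$$

## 3 Preliminaries

Write $\rho_A=\sum_{n\in A}\rho_n$.

**Lemma 1** ([4]; see [12, Lemmas 1 and 2]) *The mean delay vectors of admissible policies that treat frames independently and identically form the polytope*

$$\mathscr W=\Big\{w:\ \sum_n\rho_nw_n=\frac{R\rho}{1-\rho},\quad \sum_{n\in A}\rho_nw_n\ge\frac{R\rho_A}{1-\rho_A}\ \text{ for }\emptyset\ne A\subsetneq\{1,\dots,N\}\Big\}.\tag{3}$$

*It is the convex hull of the strict priority vectors. If $A$ is the set of classes ranked above $n$, the mean delay of class $n$ is $R/((1-\rho_A)(1-\rho_A-\rho_n))$.*

Conditioning on the history at the start of each frame shows that $\overline W(K)\in\mathscr W$ for every admissible policy and every $K$.

We use two other standard facts.

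- **Insertion formula** (the Mecke equation [10, Chapter 4]). The expected sum of a nonnegative functional over the class $n$ jobs of the first $K$ frames equals $\lambda_n$ times the expected integral, over $a\in[0,t_K)$, of that functional for an extra class $n$ job inserted at time $a$. Here $t_K$ refers to the input without the extra job. In particular, $\mathbb E|A_{n,k}|=\lambda_n\mathbb E[T]$.
- **Busy-period moments** [5, Chapters 1 and 3]. If service times have a finite moment of integer order $r$, so do $B_k$ and the number of jobs in a frame.

Since every delay in frame $k$ is at most $B_k$, Hölder's inequality gives

$$\sum_{i\in A_{n,k}}(W^{(i)})^p\le|A_{n,k}|B_k^p,\qquad \mathbb E\big[|A_{n,k}|B_k^p\big]<\infty\ \text{ if }\gamma_p<\infty,\qquad \mathbb E\big[|A_{n,k}|^2B_k^2\big]<\infty.\tag{4}$$

For $\theta\in(0,\infty)^N$, the *accumulating priority rule* $\mathrm{AP}(\theta)$ gives a waiting class $n$ job the priority $(\text{its age})/\theta_n$. A free server starts the job of highest priority. Ties at decision epochs have probability zero. Let $W_n$ be the steady-state delay of class $n$ under this rule, and $w_n=\mathbb E[W_n]$. Number the classes so that $\theta_1\le\dots\le\theta_N$, and put

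$$\sigma_n=\sum_{i\le n}\rho_i,\qquad \alpha_n=\sum_{i\le n}\rho_i\Big(1-\frac{\theta_i}{\theta_n}\Big),\qquad \phi_i(s)=\lambda_i\big(1-\mathbb E[e^{-sX_i}]\big).$$

The distributions of the $W_n$ were determined in [17]. We need the following compact description, which we prove directly.

**Lemma 2** (Proof in Section 7.1) *For $s>0$ and $q=s-\sum_{i\le n}(1-\theta_i/\theta_n)\phi_i(s)$,*

$$\Big(s-\sum_{i\le n}\phi_i(s)\Big)\mathbb E[e^{-qW_n}]=(1-\rho)s+\sum_{j>n}\phi_j(s)\,\mathbb E[e^{-q\theta_nW_j/\theta_j}].\tag{5}$$

Divide (5) by $s$ and use $\phi_i(s)/s=\rho_i-R_is+o(s)$ and $q=(1-\alpha_n)s+o(s)$. The first-order terms give a form of Kleinrock's recursion:

$$(1-\sigma_n)w_n=\frac{R}{1-\alpha_n}+\sum_{j>n}\rho_j\frac{\theta_n}{\theta_j}w_j.\tag{6}$$

**Lemma 3** *The ratio $w_n/\theta_n$ is nonincreasing in $n$. If $\theta$ is fixed and each of $R,\rho_1,\dots,\rho_N,1-\rho$ changes by a factor in $[e^{-\epsilon},e^{\epsilon}]$, then each $w_n$ changes by a factor in $[e^{-5\epsilon},e^{5\epsilon}]$.*

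*Proof* Let $v_n=w_n/\theta_n$, $G_n=\sum_{j>n}\rho_jv_j$, and

$$\Theta_n=\theta_n(1-\alpha_n)=(1-\rho)\theta_n+\sum_i\rho_i\min\{\theta_i,\theta_n\}.$$

Equation (6) reads

$$(1-\sigma_n)v_n=R/\Theta_n+G_n.\tag{7}$$

Adding $\rho_{n+1}v_{n+1}$ to the equation for $n+1$ gives $(1-\sigma_n)v_{n+1}=R/\Theta_{n+1}+G_n$. Since $\Theta_n\le\Theta_{n+1}$, we have $v_n\ge v_{n+1}$.

Substituting (7) into $G_{n-1}=G_n+\rho_nv_n$ and iterating gives

$$w_n=R\theta_n\Big[\frac1{(1-\sigma_n)\Theta_n}+\sum_{j>n}\frac{\rho_j}{(1-\sigma_{j-1})(1-\sigma_j)\Theta_j}\Big].$$

Each $1-\sigma_j$ and each $\Theta_j$ is a nonnegative linear combination of $1-\rho,\rho_1,\dots,\rho_N$. Each summand is positive and contains at most five varying factors. $\square$

## 4 First problem: Achieving a delay vector with small moments

Suppose the statistics are known and the target $w\in\mathscr W$ satisfies all inequalities in (3) strictly. Boundary points will be reached as limits in Section 5. Number the classes so that $w_1\le\dots\le w_N$, and put

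$$S_n=\sum_{i\le n}\rho_iw_i,\qquad \Delta_n=(1-\sigma_n)S_n-R\sigma_n .$$

Then $\Delta_0=\Delta_N=0$, and $\Delta_n>0$ for $0<n<N$.

### 4.1 The control policy

**Delay Matching Policy (DelayMatch):**

- Set $P_0=0$ and $P_1=1$. For $n=2,\dots,N$, set $P_n=P_{n-1}/x_n$, where $x_n$ is the root in $(0,1)$ of
$$(1-x)(\Delta_{n-1}-\Delta_nx)=\rho_n^2w_nx.\tag{8}$$
- Use $\mathrm{AP}(\theta)$ with $\theta_n=(P_n-P_{n-1})/\rho_n$.

The difference of the two sides of (8) has degree at most two and has opposite signs at $0$ and $1$. Hence the root exists and is unique. Lemma 4 below shows that the policy attains $w$. Its higher moments are controlled by the next theorem, which holds for every $\theta$.

**Theorem 1** (Proof in Section 7.2) *Under $\mathrm{AP}(\theta)$, every class $n$ satisfies*

$$\mathbb E[W_n^p]\le\Psi_p(w_n)$$

*for each integer $p\ge2$ with $\gamma_p<\infty$. If $\gamma_\infty<\infty$, then $\Pr[W_n>x]\le2\exp\big(-x/(4\tau_\infty(w_n))\big)$ for all $x\ge0$.*

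### 4.2 Construction of the DelayMatch policy

The existence of suitable scales is due to [4]. We verify the explicit choice above.

**Lemma 4** *The mean delay vector of DelayMatch is $w$.*

*Proof* Define $G_n=\Delta_n/P_n$ for $n\ge1$, $G_0=G_1+\rho_1^2w_1$, and $v_n=w_n/\theta_n$. By (8) and the choice of $G_0$, we have $(P_n-P_{n-1})(G_{n-1}-G_n)=\rho_n^2w_n$ for every $n$. Thus $G_{n-1}-G_n=\rho_nv_n$, and $G_n=\sum_{j>n}\rho_jv_j$.

Dividing $\Delta_n-\Delta_{n-1}=P_nG_n-P_{n-1}G_{n-1}$ by $\rho_n$ gives

$$(1-\sigma_n)w_n+v_nP_{n-1}=R+S_{n-1}+\theta_nG_n .$$

Add $\rho_nw_n$ to both sides and group the terms in either of two ways:

$$w_n\big(1-\sigma_m+P_m/\theta_n\big)=R+S_m+\theta_nG_m,\qquad m\in\{n-1,n\}.\tag{9}$$

Consequently $(\theta_n,w_n)$ and $(\theta_{n+1},w_{n+1})$ both lie on the graph of the strictly increasing function

$$x\mapsto\frac{R+S_n+xG_n}{1-\sigma_n+P_n/x}.$$

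It follows that $\theta_n\le\theta_{n+1}$, so $\Theta_n=\theta_n(1-\sigma_n)+P_n$. Using (9) with $m=n$,

$$\Theta_n\big((1-\sigma_n)v_n-G_n\big)=(1-\sigma_n)(R+S_n)-\Delta_n=R.$$

Thus $w$ solves the triangular system (7), which determines the means. $\square$

## 5 Second problem: Optimizing convex functions with side constraints

Let $f:(0,\infty)^N\to\mathbb R$ be convex, not necessarily separable, monotone or differentiable. Let $d_n\in(0,\infty]$. Consider the problem

$$\text{minimize } f(w)\quad\text{subject to}\quad w\in\mathscr W,\quad w_n\le d_n\ \ (1\le n\le N).\tag{10}$$

We assume that it is feasible. Strict feasibility is not needed. Let $w^*$ be its optimal solution of least Euclidean norm, and let $g(w)=\sum_n(w_n-d_n)^+$.

### 5.1 The control policy

**Age-Based Fairness Policy (AgeFair):** Serve jobs in order of arrival until a frame begins by which every class has been seen. At the start of that frame and of each later frame $k$:

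- Let $\widehat\rho_n$ be the total service time of past class $n$ jobs divided by $t_k$. Let $\widehat R$ be the sum of the squares of all past service times divided by $2t_k$. Let $\widehat{\mathscr W}_k$ be the polytope (3) for these estimates.
- With $\ell_k=\log(k+2)$ and $\eta_k=\ell_k^2/\sqrt k$, let $\widehat w^{(k)}$ minimize
$$F_k(w)=f(w)+\ell_k\,g(w)+\eta_k\|w\|^2\quad\text{over }\widehat{\mathscr W}_k .$$
- During the frame, run DelayMatch with the estimated statistics and the target
$$\frac{k}{k+1}\,\widehat w^{(k)}+\frac1{k+1}\cdot\frac{\widehat R}{1-\widehat\rho}\,(1,\dots,1),\qquad \widehat\rho=\sum_n\widehat\rho_n.$$

**Theorem 2** (Proof in Section 7.3) *In the model of Section 2, suppose (10) is feasible. The AgeFair policy has the following properties.*

*(a) $\overline W(K)\to w^*$. Almost surely, $\widehat W(K)\to w^*$ and*

$$f(\widehat W(K))\le f(w^*)+O\Big(\frac{\log^2K}{\sqrt K}\Big),\qquad g(\widehat W(K))=O\Big(\frac{\log^2K}{\sqrt K}\Big).$$

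*The implied constants may depend on the instance and the sample path.*

*(b) For every class $n$ and every integer $p\ge2$ with $\gamma_p<\infty$,*

$$\limsup_{K\to\infty}m_{n,p}(K)\le\Psi_p(w_n^*),\qquad \limsup_{K\to\infty}\widehat m_{n,p}(K)\le\Psi_p(w_n^*)\quad\text{almost surely}.$$

*(c) If $\gamma_\infty<\infty$, then for each $x\ge0$ the fraction of class $n$ jobs in the first $K$ frames with delay above $x$ almost surely has limit superior at most $2\exp\big(-x/(4\tau_\infty(w_n^*))\big)$.*

Part (b) always applies for $p=2$ and $p=3$. For $p=2$ it bounds the long-run delay variance of class $n$ by

$$3(w_n^*)^2+4\gamma_2(w_n^*)^{3/2}/\sqrt R .$$

By Jensen's inequality, any policy with mean delays $w^*$ has $p$th moments at least $(w_n^*)^p$. Since $w_n^*\ge R$, AgeFair is within the factor $p!\,C_p(1+\gamma_p/R)^{p-1}$ of every such policy, for all classes at once.

### 5.2 Construction of the AgeFair policy

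The policy is well defined. The number $1-\widehat\rho$ is the observed idle fraction, so it is positive. The function $F_k$ is strictly convex, so its minimizer is unique. The vector with all entries $\widehat R/(1-\widehat\rho)$ belongs to $\widehat{\mathscr W}_k$ and satisfies its inequalities strictly, and hence so does the target.

The two terms added to $f$ are standard devices. The exact penalty $\ell_kg$ handles the possibility that the estimated problem is infeasible. The Tikhonov term $\eta_k\|w\|^2$ makes the targets converge when (10) has several solutions. Convergence matters here, because alternating between distant optimal vectors would reintroduce the variability we want to remove.

## 6 Third problem: Limits on delay moments

Throughout this section, $p\ge2$ is an integer and $\gamma_p<\infty$.

### 6.1 General admissible policies

The first expression in (2) has the best possible leading constant, whatever the service distributions.

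**Theorem 3** (Proof in Section 7.5) *Let $N=2$, $f(w)=w_1$ and $d_1=d_2=\infty$. Fix the service distributions and $\epsilon>0$. There are arrival rates for which $\Psi_p(w_2^*)\le(1+\epsilon)\,p!\,C_p\,(w_2^*)^p$, while every admissible policy with $\overline W(K)\to w^*$ satisfies*

$$\liminf_{K\to\infty}m_{2,p}(K)\ge(1-\epsilon)\,p!\,C_p\,(w_2^*)^p .$$

The instances in Theorem 3 have a class with very small load. When no class is small, the second expression in (2) is asymptotically exact in the following aggregate sense.

**Theorem 4** (Proof in Section 7.6) *Fix $N$, the service distributions and $\rho_*\in(0,1/N)$. Let $\rho\to1$ with $\rho_n\ge\rho_*$ for all $n$. Uniformly over admissible policies and over $K\ge1$,*

$$\sum_n\rho_n\,m_{n,p}(K)^{1/p}\ge(1-o(1))\,(p!)^{1/p}\frac{R}{1-\rho}.$$

*For every feasible problem (10), AgeFair satisfies*

$$\limsup_{K\to\infty}\sum_n\rho_n\,m_{n,p}(K)^{1/p}\le(p!)^{1/p}\Big(\frac{R}{1-\rho}+b_p\Big),$$

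*and $b_p$ remains bounded as $\rho\to1$.*

The lower bound includes policies that disregard both the objective and the constraints.

### 6.2 Frame-based priority policies

Call a policy *frame-based* if it chooses a strict priority order at the start of each frame and keeps it throughout the frame. The choice may use the history, randomization and the true statistics. DelayFair is frame-based, as is any renewal optimization algorithm whose actions are priority orders.

**Theorem 5** (Proof in Section 7.7) *Every frame-based policy satisfies, for all $n$ and $K\ge1$,*

$$m_{n,p}(K)\ge p!\,\Big(\overline W_n(K)-\frac{R}{\delta^2}\Big)\Big(\frac{R}{1-\rho}\Big)^{p-1}.$$

For an example, take two classes with unit-mean exponential service times and $\lambda_1=\lambda_2=\rho/2$, where $0.9\le\rho<1$. Minimize $w_2$ subject to $w_1\le10$. Then $w_1^*=10$, $R=\rho$, $\gamma_2=1$ and $R/\delta^2\le4$.

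Under AgeFair, the long-run second moment of the class 1 delay is at most $40(10+\sqrt{10/\rho})<534$ at all these loads. Under every frame-based policy that attains the optimum, it is at least $12\rho/(1-\rho)$. This is $11{,}988$ at $\rho=0.999$, and it diverges as $\rho\to1$.

## 7 Proofs and additional results

### 7.1 Proof of Lemma 2

Fix $n$ and $s$. Call the classes $i\le n$ *fast* and the classes $j>n$ *slow*. Abbreviate $\phi_i=\phi_i(s)$, and put

$$\phi=\sum_{i\le n}\phi_i,\qquad \psi=\sum_{i\le n}\frac{\theta_i}{\theta_n}\phi_i,\qquad H_j=\frac{\theta_n}{\theta_j}W_j .$$

Then $q-\psi=s-\phi\ge(1-\rho)s>0$.

**Step 1: the jobs left waiting at a service start.** Insert a job of any class $j$ at time $a$, and let $W$ be its delay. A class $i$ job arriving at $a+u$, with $u>0$, outranks it at time $a+t$ exactly when $u<t(1-\theta_i/\theta_j)^+$.

Let $\mathcal G_t$ be generated by the arrival times and sizes of all jobs arriving before $a$ and, for each $i$, of the class $i$ jobs arriving in $(a,\,a+t(1-\theta_i/\theta_j)^+]$. While the inserted job waits, the server starts only jobs that outrank it. Hence $\mathcal G_t$ determines the schedule up to $a+\min\{t,W\}$, and $W$ is a stopping time. In this filtration, class $i$ jobs overtake the inserted job as a marked Poisson process of rate $\lambda_i(1-\theta_i/\theta_j)^+$. The event $\{a<T\}$ belongs to $\mathcal G_0$.

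Now let $j$ be slow and $i$ fast. The class $i$ jobs waiting at time $a+W$ are exactly those that have arrived since $a+W(1-\theta_i/\theta_j)$. Earlier ones would outrank the inserted job, so they have been served. Later ones have been outranked by it since they arrived.

By the strong Markov property, the fast input streams after these cutoff times are independent marked Poisson processes with their original laws, independent of $\mathcal G_W$. (If $\theta_i=\theta_j$, the stream after $a$ is never inspected.) The size of the inserted job is independent of all these variables.

Put $h=\theta_nW/\theta_j$. For $0\le t\le h$, the waiting class $i$ jobs of priority above $t/\theta_n$ are those with ages between $\theta_it/\theta_n$ and $\theta_ih/\theta_n$. Thus the total size $J(t)$ of the waiting fast jobs of priority above $t/\theta_n$ satisfies

$$\mathbb E[e^{-sJ(t)}\mid\mathcal G_W]=e^{-(h-t)\psi}.\tag{11}$$

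The insertion formula allows us to use (11) in sums over the slow jobs of a frame.

**Step 2: a balance equation.** Let $U(t)$ be the remaining size of the job in service plus the sizes of all waiting fast jobs. Let $U$ have its time-stationary law. The process is zero during the idle fraction $1-\rho$ of time and decreases at unit rate during busy periods. It jumps when a fast job arrives and when a slow job starts. Just before a slow start it equals $J(0)$.

The net change of $e^{-sU(t)}$ over a frame is zero. Taking expectations and dividing by $\mathbb E[T]$ gives

$$0=s\big(\mathbb E[e^{-sU}]-(1-\rho)\big)-\phi\,\mathbb E[e^{-sU}]-\sum_{j>n}\phi_j\,\mathbb E[e^{-\psi H_j}].\tag{12}$$

**Step 3: following a class $n$ job.** Insert a class $n$ job at time $a$, with delay $W$. Until it starts, the other jobs are scheduled as they would be without it. For $0\le t\le W$, let $Y(t)$ be the remaining size of any other job in service at time $a+t$, plus the sizes of the waiting fast jobs that outrank the inserted job.

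We have $Y(0)=U(a)$ and $Y(W)=0$. The process decreases at unit rate, and jumps when a fast job overtakes the inserted job or a slow job starts. Between jumps, $e^{-qt-sY(t)}$ grows at relative rate $s-q$. By Step 1, the compensator of its overtaking jumps has relative rate

$$-\sum_{i\le n}(1-\theta_i/\theta_n)\phi_i=q-s .$$

These two contributions cancel in expectation. They are integrable because $e^{-qt-sY(t)}\le e^{-qt}$. Therefore

$$\mathbb E[e^{-qW}\mid\mathcal G_0]=e^{-sU(a)}-\mathbb E\Big[\sum e^{-qt-sY(t-)}(1-e^{-sX})\,\Big|\,\mathcal G_0\Big],\tag{13}$$

where the sum is over slow jobs starting at times $a+t$ with $0<t<W$, and $X$ denotes the size of the slow job.

Consider a slow job that starts at time $t'$ with priority $h/\theta_n$ in the system without insertion. Apart from endpoints, it contributes to (13) exactly when $t'-h<a<t'$:

- If $a<t'-h$, the inserted job would outrank it at $t'$. So the inserted job starts no later than $t'$.
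- If $t'-h<a<t'$, the slow job is already present at $a$, since its delay is at least $h$. It outranks the inserted job at $t'$. Its priority grows no faster, so it outranks the inserted job throughout $[a,t']$.

In the second case, $a$ and $t'$ lie in the same frame, and $Y(t-)=J(t)$ for $t=t'-a$. Multiply (13) by $\mathbf 1\{a<T\}$, take expectations, integrate over $a$, and divide by $\mathbb E[T]$. By (11),

$$\begin{aligned}\mathbb E[e^{-qW_n}]&=\mathbb E[e^{-sU}]-\sum_{j>n}\phi_j\,\mathbb E\int_0^{H_j}e^{-qt-(H_j-t)\psi}\,dt\\&=\mathbb E[e^{-sU}]-\sum_{j>n}\phi_j\,\frac{\mathbb E[e^{-\psi H_j}]-\mathbb E[e^{-qH_j}]}{s-\phi}.\end{aligned}$$

Multiply by $s-\phi$ and substitute (12). The terms containing $\psi$ cancel, leaving (5). $\square$

### 7.2 Proof of Theorem 1

Fix $p$, and write $\gamma,\tau,b$ for $\gamma_p,\tau_p,b_p$. We use the classical method of majorants for power series in $z$, modulo $z^{p+1}$. Write $x\preceq x'$ for coefficientwise inequality.

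Let $\Phi$ act on series with nonnegative coefficients and zero constant term. Suppose each coefficient of $\Phi(x)$ is a nondecreasing function of the strictly lower-order coefficients of $x$. Induction on the order gives the comparison principle

$$x\preceq\Phi(x)\ \text{ and }\ \Phi(x')\preceq x'\quad\Longrightarrow\quad x\preceq x'.\tag{14}$$

The Catalan series $c(z)=\sum_{r\ge0}C_rz^r$ satisfies $c(z)=1+zc(z)^2$, and $C_r\le4^r$.

**Step 1: equations for the moments.** Put

$$D_n(z)=\sum_{r=1}^p\frac{\mathbb E[W_n^r]}{r!}z^r,\qquad e_i(y)=\lambda_i\sum_{r=1}^p\frac{\mathbb E[X_i^{r+1}]}{(r+1)!}y^r .$$

All coefficients are finite, by (4). Divide (5) by $s$, take one-sided Taylor expansions at zero, and substitute $s=-y$ and $q=-z$. We obtain the series identities

$$(1-\alpha_n)y=z+y\sum_{i\le n}(1-\theta_i/\theta_n)\,e_i(y),\tag{15}$$

$$(1-\sigma_n)D_n=\sum_{i\le n}e_i(y)(1+D_n)+\sum_{j>n}e_j(y)(1+\widetilde D_j)+\sum_{j>n}\rho_j\widetilde D_j,\tag{16}$$

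where $\widetilde D_j(z)=D_j(\theta_nz/\theta_j)$. Equation (15) determines $y$ recursively as a series in $z$ with nonnegative coefficients and zero constant term.

**Step 2: a bound for the overtaking work.** Let $u=y/(1-\gamma y)$. By (1), $e_i(y)\preceq R_iu$. Multiplying (15) by $1/(1-\gamma y)=1+\gamma u$ gives

$$(1-\alpha_n)u\preceq z(1+\gamma u)+Ru^2 .$$

Set

$$\beta=\frac{R}{(1-\alpha_n)^2}+\frac{\gamma}{1-\alpha_n},\qquad u'=\frac{z\,c(\beta z)}{1-\alpha_n}.$$

Since $c\preceq c^2$,

$$z(1+\gamma u')+R(u')^2\preceq z\big(1+\beta z\,c(\beta z)^2\big)=(1-\alpha_n)u'.$$

Thus $u\preceq u'$ by (14), and

$$e_i(y)\preceq\frac{R_i}{1-\alpha_n}\,z\,c(\beta z).\tag{17}$$

Equation (6) and $\alpha_n\le\sigma_n$ give $w_n\ge R/(1-\alpha_n)^2$. Also, $1-\alpha_n\ge1-\sigma_{n-1}\ge\delta$. Hence

$$\beta\le\tau(w_n),\qquad 4\beta\le b.\tag{18}$$

**Step 3: two families of majorants.** Let $\Gamma_w$ denote either of the families

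$$\Gamma_w(z)=wz\,c(\tau(w)z)^2\qquad\text{or}\qquad\Gamma_w(z)=\frac{wz}{1-(w+b)z}.$$

Both have the following two properties:

$$\Gamma_{w'}(rz)\preceq\frac{rw'}{w}\,\Gamma_w(z)\preceq\Gamma_w(z)\qquad\text{if }0<r\le1\text{ and }rw'\le w,\tag{19}$$

$$z\,c(\beta z)\big(1+\Gamma_{w_n}(z)\big)\preceq\Gamma_{w_n}(z)/w_n.\tag{20}$$

Property (19) follows from $r\tau(w')\le\tau(w)$ and $r(w'+b)\le w+b$.

For the first family, (20) follows from (18) and

$$1+\Gamma_w(z)\preceq1+\tau(w)z\,c(\tau(w)z)^2=c(\tau(w)z).$$

For the second family, (18) gives $c(\beta z)\preceq1/(1-bz)$. Then (20) follows from the identity

$$\frac{1+\Gamma_w(z)}{1-bz}=\frac1{1-(w+b)z}.$$

**Step 4: induction over the classes.** We show that $D_n\preceq\Gamma_{w_n}$ for $n=N,N-1,\dots,1$. Suppose this holds for all $j>n$, and write $\Gamma=\Gamma_{w_n}$. Lemma 3 gives $(\theta_n/\theta_j)w_j\le w_n$. By (19),

$$\widetilde D_j\preceq\frac{\theta_nw_j}{\theta_jw_n}\,\Gamma\preceq\Gamma .$$

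Equations (16) and (17) now give $D_n\preceq\Phi(D_n)$, where

$$(1-\sigma_n)\Phi(x)=\frac{z\,c(\beta z)}{1-\alpha_n}\Big[\sum_{i\le n}R_i(1+x)+\sum_{j>n}R_j(1+\Gamma)\Big]+\sum_{j>n}\rho_j\frac{\theta_nw_j}{\theta_jw_n}\,\Gamma .$$

By (20) and then (6),

$$(1-\sigma_n)\Phi(\Gamma)\preceq\Big[\frac{R}{1-\alpha_n}+\sum_{j>n}\rho_j\frac{\theta_n}{\theta_j}w_j\Big]\frac{\Gamma}{w_n}=(1-\sigma_n)\Gamma .$$

So $D_n\preceq\Gamma$ by (14). The coefficients of $z^p$ in the two families are $wC_p\tau(w)^{p-1}$ and $w(w+b)^{p-1}$. This proves the moment bound.

If $\gamma_\infty<\infty$, put $\tau=\tau_\infty(w_n)$ and sum the first bound over $p$. Since $\sum_{p\ge1}C_p4^{-p}=1$, we get

$$\mathbb E[e^{W_n/(4\tau)}]\le1+w_n/\tau\le2 .$$

Markov's inequality gives the tail bound. $\square$

### 7.3 Proof of Theorem 2

Let $\mathcal F_k$ be the history at time $t_k$. Let $w^{(k)}\in\mathscr W$ be the true steady-state mean vector of the accumulating priority rule used in frame $k$. Service in order of arrival is the rule with equal scales.

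**Step 1: estimation errors.** The estimates are ratios of sums of i.i.d. frame quantities that do not depend on the policy. These quantities are bounded by the frame length or by $B_k^2$, so they have finite variance. Put $h_k=\sqrt{(\log k)/k}$. By the law of the iterated logarithm, the errors in $\widehat R$ and $\widehat\rho_n$ are almost surely $O(h_k)$. We work on this event.

By Lemma 4, the target is the solution of (6) for the chosen scales and the estimated statistics. The target is within $O(1/k)$ of $\widehat w^{(k)}$. Lemma 3 is uniform in the scales, so

$$\|w^{(k)}-\widehat w^{(k)}\|=O(h_k).$$

Write $w^*$ as a convex combination of the strict priority vectors of Lemma 1. The same combination of the estimated vectors lies in $\widehat{\mathscr W}_k$ and is within $O(h_k)$ of $w^*$.

The convex function $f$ is Lipschitz on a compact neighborhood of $\mathscr W$ in $(0,\infty)^N$. Hence $F_k$ has Lipschitz constant $O(\ell_k)$ there. Minimality of $\widehat w^{(k)}$ gives $F_k(w^{(k)})\le F_k(w^*)+O(\ell_kh_k)$. Since $\ell_kh_k=o(\eta_k)$,

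$$f(w^{(k)})-f(w^*)+\ell_k\,g(w^{(k)})+\eta_k\|w^{(k)}\|^2\le\eta_k\big(\|w^*\|^2+o(1)\big).\tag{21}$$

**Step 2: convergence of the controls.** Hoffman's theorem [6] bounds the distance to a nonempty polyhedron by a constant times the total violation of its defining inequalities. Apply it to the feasible set of (10), and use the Lipschitz property of $f$. This gives a constant $M$ such that

$$f(w)-f(w^*)\ge-Mg(w)\qquad(w\in\mathscr W).$$

Eventually $\ell_k\ge M+1$, so (21) implies

$$f(w^{(k)})\le f(w^*)+O(\eta_k),\qquad g(w^{(k)})=O(\eta_k),\qquad\limsup_k\|w^{(k)}\|\le\|w^*\|.\tag{22}$$

Every limit point of $w^{(k)}$ is therefore optimal and has norm at most $\|w^*\|$. The optimal solution of least norm is unique, so $w^{(k)}\to w^*$ almost surely.

**Step 3: averaging over frames.** Let $\chi$ be one of the functions $x\mapsto x$, $x\mapsto x^p$ with $\gamma_p<\infty$, or the indicator of a half-line. Put $Z_k=\sum_{i\in A_{n,k}}\chi(W^{(i)})$. By the renewal reward theorem, $\mathbb E[Z_k\mid\mathcal F_k]$ equals $\lambda_n\mathbb E[T]$ times the steady-state mean of $\chi(W_n)$ under the rule of frame $k$.

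By (4), $0\le Z_k\le Z_k^+$, where the $Z_k^+$ are i.i.d. and integrable, and $Z_k^+$ is independent of $\mathcal F_k$. We claim that

$$\frac1K\sum_{k<K}\big(Z_k-\mathbb E[Z_k\mid\mathcal F_k]\big)\to0\quad\text{almost surely}.\tag{23}$$

Replace $Z_k$ by $Z_k\mathbf 1\{Z_k^+\le k\}$. By the Borel–Cantelli lemma, only finitely many terms change. The conditional means change by at most $\mathbb E[Z_0^+;\,Z_0^+>k]$, which tends to zero. Finally,

$$\sum_{k\ge1}k^{-2}\,\mathbb E\big[(Z_0^+)^2;\,Z_0^+\le k\big]<\infty .$$

Martingale convergence and Kronecker's lemma give (23).

For $\chi(x)=x$, the variables $Z_k^+$ are square integrable. The martingale differences divided by $\sqrt k\log k$, for $k\ge2$, then have an almost surely convergent sum. So the left side of (23) is $o(K^{-1/2}\log K)$. The same estimate applies to the centered counts $|A_{n,k}|$. Therefore

$$\widehat W(K)=\frac1K\sum_{k<K}w^{(k)}+o\Big(\frac{\log K}{\sqrt K}\Big).$$

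The almost sure claims in (a) follow from $w^{(k)}\to w^*$, (22), and the convexity and local Lipschitz continuity of $f$ and $g$. Also $\overline W(K)=K^{-1}\sum_{k<K}\mathbb E[w^{(k)}]\to w^*$ by bounded convergence.

For $\chi(x)=x^p$, Theorem 1 gives

$$\mathbb E[Z_k\mid\mathcal F_k]\le\lambda_n\mathbb E[T]\,\Psi_p(w_n^{(k)}).$$

The quantities $\Psi_p(w_n^{(k)})$ are uniformly bounded and converge almost surely to $\Psi_p(w_n^*)$. Part (b) follows from bounded convergence and (23). Part (c) follows from (23) and the tail bound of Theorem 1 in the same way. $\square$

### 7.4 Lemma 5

Let $L(t)$ be the total unfinished work, which does not depend on the policy. Let $L$ have its stationary law.

**Lemma 5** *Suppose $\gamma_p<\infty$. Then $\mathbb E[L^p]\ge p!\,(R/(1-\rho))^p$. If class $n$ is ranked last by a strict priority policy, its steady-state delay $W$, with mean $w$, satisfies*

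$$\mathbb E[W^p]\ge p!\,w^p\max\{1,\ C_p\kappa^{p-1}\},\qquad \kappa=\frac{(R-R_n)(1-\rho)}{R(1-\rho+\rho_n)}\le1 .$$

*Proof* The classical formulas [9, Chapter 3] are

$$\mathbb E[e^{-qW}]=\mathbb E[e^{-sL}]=\frac{(1-\rho)s}{s-\sum_i\phi_i(s)},\qquad q=s-\sum_{i\ne n}\phi_i(s).$$

Expand them as in Section 7.2. Let $D$ be the moment series of $W$ without its constant term, and put $\xi=Ry/(1-\rho)$. Using $e_i(y)\succeq R_iy$ and $w=R/((1-\rho)(1-\rho+\rho_n))$, we obtain

$$\xi\succeq wz+\kappa\xi^2,\qquad D\succeq\xi(1+D).$$

First, $D\succeq wz(1+D)$, so $D\succeq wz/(1-wz)$ by (14).

Second, (14) gives $\xi\succeq wz\,c(\kappa wz)$. Hence $D\succeq wz\,c(\kappa wz)(1+\kappa D)$. The series $wz\,c(\kappa wz)^2$ satisfies this relation with equality, so $D\succeq wz\,c(\kappa wz)^2$.

Comparing coefficients of $z^p$ proves both bounds for $W$. The first argument, with $y=z$ and with $R/(1-\rho)$ in place of $w$, proves the bound for $L$. $\square$

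### 7.5 Proof of Theorem 3

The unique optimum $w^*$ is the vertex that gives priority to class 1. Consider a class 2 job arriving at time $a$. Its delay $W^{\rm pr}$ under that priority order is the time needed to exhaust $L(a-)$ together with all class 1 work arriving in the meantime.

Under any admissible policy, the server processes only this work while the job waits, because later class 2 jobs cannot pass it. Thus its delay satisfies $W\le W^{\rm pr}$ on every sample path. For each $x>0$,

$$W^p\ge\min\{W^{\rm pr},x\}^p-px^{p-1}(W^{\rm pr}-W).$$

Averaging over the class 2 jobs of $K$ frames gives

$$m_{2,p}(K)\ge\mathbb E\big[\min\{W^{\rm pr},x\}^p\big]-px^{p-1}\big(w_2^*-\overline W_2(K)\big),$$

where the expectation is in steady state. Let $K\to\infty$ and then $x\to\infty$. By Lemma 5,

$$\liminf_Km_{2,p}(K)\ge p!\,C_p\,\kappa^{p-1}(w_2^*)^p,\qquad\kappa=\frac{R_1(1-\rho)}{R(1-\rho_1)} .$$

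Since $w_2^*\ge R/(1-\rho_1)^2$, we have

$$\tau_p(w_2^*)/w_2^*\le1+\gamma_p(1-\rho_1)/R_1 .$$

Choose $\rho_1$ close enough to one that the $(p-1)$th power of the right side is at most $1+\epsilon$. With $\rho_1$ fixed, $\kappa\to1$ as $\lambda_2\to0$. Choose $\lambda_2>0$ so that $\rho<1$ and $\kappa^{p-1}\ge1-\epsilon$. $\square$

### 7.6 Proof of Theorem 4

Because the service distributions are fixed, $R$ stays bounded and bounded away from zero. Since $\delta\ge\rho_*$, the constant $b_p$ stays bounded. The upper bound follows from Theorem 2(b), the inequality $\Psi_p(w)^{1/p}\le(p!)^{1/p}(w+b_p)$, and the equality in (3).

For the lower bound, fix a policy, $K$ and $\epsilon>0$. For a job with arrival time $a$, size $X$ and delay $W$, put

$$Z=\sup_{t\ge0}\big\{\text{work arriving in }(a,a+t]-(1+\epsilon)t\big\}.$$

The server is busy while the job is present. Throughout that time,

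$$L(t)\le L(a-)+X+Z+\epsilon(W+X).$$

Also, $L(t)$ is at most the total size of the jobs present. Summing over the jobs of the first $K$ frames gives

$$\int_0^{t_K}L(t)^p\,dt\le\sum X(W+X)\big(L(a-)+X+Z+\epsilon(W+X)\big)^{p-1}.\tag{24}$$

Define a size-biased probability law for class $n$ jobs by

$$\mathbb E_n[\zeta]=\frac{\mathbb E\sum_{k<K}\sum_{i\in A_{n,k}}X^{(i)}\zeta^{(i)}}{\rho_nK\,\mathbb E[T]},$$

and let $\|\cdot\|_n$ be its $L^p$ norm. A job's size is independent of its delay and of the frame in which it arrives. Hence $\|W\|_n^p=m_{n,p}(K)$. By the insertion formula, $\|L(a-)\|_n=\nu$, where $\nu=\mathbb E[L^p]^{1/p}<\infty$.

Under $\mathbb E_n$, the variable $Z$ has the stationary workload law of a server with speed $1+\epsilon$. By the Pollaczek–Khinchine formula, it is a geometric sum with continuation probability at most $1/(1+\epsilon)$. Its summands have $p$th moment at most $\max_i\mathbb E[X_i^{p+1}]/\mathbb E[X_i]$, a number that also bounds $\|X\|_n^p$. Thus $\|X\|_n+\|Z\|_n\le M_\epsilon$, where $M_\epsilon$ does not depend on the arrival rates, the policy or $K$.

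Put $\Sigma=\sum_n\rho_n\|W+X\|_n$, so that $\|W+X\|_n\le\Sigma/\rho_*$. Take expectations in (24) and divide by $K\,\mathbb E[T]$. The inequalities of Hölder and Minkowski give

$$\nu^p\le\Sigma\,\big(\nu+M_\epsilon+\epsilon\Sigma/\rho_*\big)^{p-1}.$$

If $\Sigma\le\nu$, this implies

$$\Sigma\ge\nu\,\big(1+M_\epsilon/\nu+\epsilon/\rho_*\big)^{-(p-1)}.$$

If $\Sigma>\nu$, the same inequality holds trivially. Moreover,

$$\sum_n\rho_n\,m_{n,p}(K)^{1/p}\ge\Sigma-M_\epsilon .$$

Lemma 5 gives $\nu\ge(p!)^{1/p}R/(1-\rho)$, which tends to infinity. Letting $\rho\to1$ and then $\epsilon\to0$ completes the proof. $\square$

### 7.7 Proof of Theorem 5

Let $\pi$ be the probability that class $n$ is ranked last, averaged over the first $K$ frames. Conditioning on the order chosen in each frame expresses $\overline W_n(K)$ and $m_{n,p}(K)$ as the same mixture of the steady-state values for strict priority policies.

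By Lemma 1, class $n$ has mean delay at most $R/\delta^2$ when it is not last. When it is last, its mean delay is

$$w^+=\frac{R}{(1-\rho)(1-\rho+\rho_n)}\ge\frac R{1-\rho}.$$

Hence $\pi w^+\ge\overline W_n(K)-R/\delta^2$. Lemma 5 gives

$$m_{n,p}(K)\ge\pi\,p!\,(w^+)^p\ge p!\,\pi w^+\Big(\frac R{1-\rho}\Big)^{p-1},$$

and the theorem follows. $\square$

## 8 Concluding remarks

In a fixed-rate multi-class $M/G/1$ queue, the constrained optimum of a convex function of mean delays can be learned while each class's higher moments are bounded in terms of its own mean. This holds for every order $p$ at which service times have $p+1$ finite moments. The leading constant cannot be reduced, and no such guarantee is possible with one priority order per busy period.

The results have limits. AgeFair solves an $N$-variable convex program between busy periods, which costs more than an update of DelayFair. Its estimates use the whole past, so it is not designed for changing statistics. The constants in the convergence rate of Theorem 2(a) are not claimed to be uniform in the load. We have also not treated the service rate control problems of [12]. Obtaining comparable moment bounds with an adjustable rate is a natural next question.

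## References

1. Abate, J., Whitt, W.: Integer sequences from queueing theory. *J. Integer Seq.* **13** (2010)
2. Bhattacharya, P.P., Georgiadis, L., Tsoucas, P.: Problems of adaptive optimization in multiclass M/GI/1 queues with Bernoulli feedback. *Math. Oper. Res.* **20**(2), 355–380 (1995)
3. Bhattacharya, P.P., Georgiadis, L., Tsoucas, P., Viniotis, I.: Adaptive lexicographic optimization in multi-class M/GI/1 queues. *Math. Oper. Res.* **18**(3), 705–740 (1993)
4. Federgruen, A., Groenevelt, H.: M/G/c queueing systems with multiple customer classes: Characterization and control of achievable performance under nonpreemptive priority rules. *Manage. Sci.* **34**(9), 1121–1138 (1988)
5. Gut, A.: *Stopped Random Walks*, 2nd edn. Springer (2009)
6. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49**, 263–265 (1952)
7. Kella, O., Ravner, L.: Lowest priority waiting time distribution in an accumulating priority Lévy queue. *Oper. Res. Lett.* **45**(1), 40–45 (2017)
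8. Kleinrock, L.: A delay dependent queue discipline. *Naval Res. Logist. Quart.* **11**, 329–341 (1964)
9. Kleinrock, L.: *Queueing Systems, vol. II: Computer Applications*. Wiley (1976)
10. Last, G., Penrose, M.: *Lectures on the Poisson Process*. Cambridge University Press (2017)
11. Leung, M.K.H., Lui, J.C.S., Yau, D.K.Y.: Adaptive proportional delay differentiated services: Characterization and performance evaluation. *IEEE/ACM Trans. Netw.* **9**(6), 801–817 (2001)
12. Li, C.-p., Neely, M.J.: Solving convex optimization with side constraints in a multi-class queue by adaptive $c\mu$ rule. *Queueing Syst.* **77**(3), 331–372 (2014)
13. van Mieghem, J.A.: Dynamic scheduling with convex delay costs: The generalized $c\mu$ rule. *Ann. Appl. Probab.* **5**(3), 809–833 (1995)
14. Neely, M.J.: Adaptive optimization for stochastic renewal systems. arXiv:2401.07170 (2024)
15. Neely, M.J.: Adaptive utility optimization for stochastic renewal systems. arXiv:2610.14297 (2026)
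16. Oz, B., Shneer, S., Ziedins, I.: Static vs accumulating priorities in healthcare queues under heavy loads. arXiv:2003.14087 (2020)
17. Stanford, D.A., Taylor, P., Ziedins, I.: Waiting time distributions in the accumulating priority queue. *Queueing Syst.* **77**, 297–330 (2014)
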